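\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs,mdframed}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\FF}{\mathscr{F}}
\newcommand{\cp}{\operatorname{cap}}

\title{Finite-degree bounds for lopsided Zolotarev numbers of continua}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The error of the generalized alternating direction implicit method is controlled by the type-$(p,q)$ Zolotarev numbers $\xi_{p,q}$, whose asymptotic rate was found by Levin and Saff. A bound at every finite degree is proved here for any two disjoint continua in the plane. If $e^{-M}$ is the value predicted by the asymptotic rate, then
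\[
 e^{-M}\le \xi_{p,q}\le C\min\bigl\{t,\;t^{\theta}e^{C\sqrt{\log t}}\bigr\}e^{-M},
 \qquad t=2+\min\{M,p+q\},\quad \theta=\frac{|p-q|}{\max\{p,q\}},
\]
with an absolute constant $C$. Examples in which the sets vary with the degree show that the factor $t$ has the right order, and that the exponent $\theta$ cannot be lowered for any limiting ratio $p/q$. Step counts that are uniform in the geometry follow for Sylvester equations whose coefficients have disjoint fields of values.
\end{abstract}

\section{Introduction}

Large Sylvester matrix equations
\begin{equation}\label{eq:sylv}
 AX-XB=\mathsf{C}
\end{equation}
arise in control theory and from discretized partial differential equations. They are often solved by the alternating direction implicit (ADI) method, which takes turns between shifted solves with $A$ (left steps) and with $B$ (right steps). When one kind of solve is much cheaper, it pays to take unequal numbers of them. Levin and Saff~\cite{LS} analyzed this generalized iteration, and Batakci and Wilber~\cite{BW} recently gave it a low-rank form, g-fADI, for what they call lopsided equations. Starting from $X_0=0$, the error after $p$ right steps and $q$ left steps is
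\begin{equation}\label{eq:err}
 X_{p+q}-X=-r(A)\,X\,r(B)^{-1},
\end{equation}
where the zeros of the rational function $r$ are the right shifts and its poles are the left shifts.

The complexity analysis of g-fADI rests on a limit theorem for the best such $r$~\cite[Theorem~3.1]{BW}, due to Levin and Saff. That theorem fixes the spectral sets, lets $p+q$ tend to infinity, and leaves a factor $e^{o(p+q)}$ undetermined. In applications the number of steps is finite and the sets change whenever the mesh is refined. In this paper we replace the limit, for connected sets, by inequalities that hold for all $(p,q)$ with constants independent of the sets. We also determine how large the undetermined factor can be. Table~\ref{tab:known} compares the result with earlier bounds.

\begin{table}[t]
\caption{Upper bounds for $\xi_{p,q}e^{M}$, the ratio of the Zolotarev number to its predicted value.}
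\label{tab:known}
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
Type & Sets & Bound & See\\
\midrule
$p=q$ & real intervals & $4$ & \cite{BT}\\
$p=q$ & convex regions & $9+o(1)$ & \cite{RTW}\\
$p=q$ & rectifiable Jordan regions & $4000p^2$ & \cite{Gan}, as stated in \cite{RTW}\\
$p/q$ has a limit in $(0,\infty)$ & fixed, of positive capacity & $e^{o(p+q)}$ & \cite{LS}\\
all $(p,q)$ & continua & $C\min\{t,t^\theta e^{C\sqrt{\log t}}\}$ & Theorem~\ref{thm:main}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{A model problem}
Suppose that the spectral set of $A$ is a disk, and that the spectral set of $B$ is a surrounding circle with $m$ equal spikes pointing at the disk. We take many right steps but only $m-1$ left steps. The left shifts are then useful only near the tips of the spikes. The asymptotic theory works with measures, so it assigns $1-1/m$ of a shift to every tip. An actual iteration cannot divide its shifts in this way. Section~\ref{sec:star} shows that this can cost a factor proportional to the logarithm of the predicted error. The loss comes from lopsidedness: although the set is connected, the part of it that attracts shifts has many pieces.

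\subsection{Generalized Zolotarev numbers}
Let $\RR_{p,q}$ be the set of rational functions with numerator degree at most $p$ and denominator degree at most $q$. A \emph{continuum} is a compact connected set with more than one point.

\medskip
\begin{mdframed}
\noindent\textbf{(Z3) The third Zolotarev problem.} For disjoint continua $E,F\subset\C$, determine
\[
 \xi_{p,q}=\inf_{0\ne r\in\RR_{p,q}}\ \frac{\sup_E|r|}{\inf_F|r|}.
\]
\end{mdframed}
\medskip

Write $N=p+q\ge1$. Levin and Saff, extending Gonchar's theorem for $p=q$~\cite{Gon}, proved that $\xi_{p,q}^{1/N}\to e^{-\FF(\omega)}$ when $N\to\infty$ and $p/N\to\omega\in(0,1)$. Here $\FF$ is a concave function determined by $E$ and $F$. Since $\xi_{p+p',q+q'}\le\xi_{p,q}\xi_{p',q'}$, Fekete's lemma gives
\begin{equation}\label{eq:M}
 M=M(p,q):=N\FF(p/N)=\lim_{n\to\infty}\frac1n\log\frac1{\xi_{np,nq}}=\sup_{n\ge1}\frac1n\log\frac1{\xi_{np,nq}}.
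\end{equation}
For $pq=0$ we take this as the definition of $\FF(0)$ and $\FF(1)$. Throughout, $C$ denotes an absolute constant that may change from line to line.

\begin{theorem}\label{thm:main}
Let $E,F\subset\C$ be disjoint continua, and let $p,q\ge0$ be integers with $N\ge1$. Put $t=2+\min\{M,N\}$ and $\theta=|p-q|/\max\{p,q\}$. Then
\begin{equation}\label{eq:main}
 e^{-M}\le\xi_{p,q}\le C\min\bigl\{t,\;t^\theta e^{C\sqrt{\log t}}\bigr\}\,e^{-M}.
\end{equation}
\end{theorem}

In particular, $0\le\FF(p/N)+N^{-1}\log\xi_{p,q}\le(\log N+C)/N$, however rough the continua are and however close they come to each other. The lower bound in~\eqref{eq:main} is immediate from~\eqref{eq:M}. The upper bound is best possible in the following sense.

\begin{theorem}\label{thm:sharp}
{\rm(i)} There is a sequence of pairs of disjoint continua and of types $(p,q)$ along which $t\to\infty$ and $\xi_{p,q}\ge\frac1{15}Me^{-M}$.

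{\rm(ii)} For each $\theta_0\in[0,1]$ there is such a sequence along which $t=N+2\to\infty$, $\theta\to\theta_0$, and $\xi_{p,q}=t^{\theta_0+o(1)}e^{-M}$.
\end{theorem}

These are worst-case statements, and the factor can be smaller for particular types or sets. In our examples the sets depend on the degree and one of them is not convex. We do not know whether an absolute constant suffices in~\eqref{eq:main} when both sets are convex.

\subsection{Organization}
Section~\ref{sec:shifts} develops a way of turning measures into shifts and uses it to choose the zeros. Section~\ref{sec:rates} chooses the poles, proves Theorem~\ref{thm:main}, and applies it to g-fADI. Section~\ref{sec:examples} gives the two examples that prove Theorem~\ref{thm:sharp}. One estimate is deferred to Appendix~\ref{app:avg}.

\section{From measures to shift parameters}\label{sec:shifts}

\subsection{Faber operators vs.\ discretized measures}
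The bounds of Ganelius~\cite{Gan} and of Rubin, Townsend, and Wilber~\cite{RTW} come from applying Cauchy integrals to a power of the conformal map onto an annulus, a construction tied to $p=q$. For $p\ne q$, Le Bailly and Thiran~\cite{LT} characterized the optimal function on two real intervals. In general, the surplus of zeros acts as an external field on the poles, and a weighted equilibrium measure has to be replaced by unit point masses. Beckermann and Helart~\cite{BH} did this with a universal constant for a class of fields on a real interval. Without a field, Andrievskii~\cite{And} obtained a logarithmic loss for Chebyshev polynomials on arbitrary continua. We know of no earlier finite-degree upper bound in terms of $M$ for general sets and general $(p,q)$.

Our argument borrows several ideas. We place point masses so that local minima of a potential are equal, as in the equioscillation theory of Fenton~\cite{Fen} and of Farkas, Nagy, and R\'ev\'esz~\cite{FNR}. That fractional masses are paid for at critical points of a potential goes back to Widom~\cite{Wid}. We estimate this cost with the Alt--Caffarelli--Friedman formula~\cite{ACF} and with Makarov's use of Bloch functions in the study of harmonic measure~\cite{Mak}. For balayage and equilibrium measures see~\cite{ST}, and for the theorems of Koebe, Beurling, and Teichm\"uller see~\cite{Ahl,GM}.

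\subsection{Reduction to the unit disk}\label{sec:disk}
Replacing $r$ by $1/r$ if necessary, we assume $p\ge q$. The component of $\widehat\C\setminus E$ containing $F$ is simply connected. We map it conformally onto the unit disk $\D$, with variable $w$, and call $K$ the image of $F$. If this component contains $\infty$, we send $\infty$ to $0$ and put $k=p-q$. Otherwise we put $k=0$. Let
\[
 g(w,x)=\log\left|\frac{1-\bar xw}{w-x}\right|,\qquad G\mu(w)=\int g(w,x)\,d\mu(x).
\]
If $r\in\RR_{np,nq}$ and $\sup_E|r|=1$, the maximum principle gives points $b_j\in\D$ such that
\begin{equation}\label{eq:BW}
 \log|r|\le nk\,g(\cdot,0)+\sum_{j=1}^{nq}g(\cdot,b_j)\quad\text{in }\D.
\end{equation}
Integrating against a probability measure on $K$ with bounded potential shows that $M<\infty$. By~\eqref{eq:M} we can choose $n$ and $r$ with $\log|r|\ge n(M-1)$ on $K$. Green balayage of $n^{-1}\sum\delta_{b_j}$ onto the continuum $K$ preserves the potential on $K$ and does not increase the mass. After adding mass if needed, we have a positive measure $\mu$ on $K$ with
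\begin{equation}\label{eq:mu}
 \mu(K)=q,\qquad k\,g(\cdot,0)+G\mu\ge M-1\quad\text{on }K.
\end{equation}
Our task is to replace $\mu$ by $q$ poles, and then to find zeros to go with them.

Both steps take place near a level curve. Fix $\ell=800\pi$ and $H=10\ell$. A \emph{collar of mass $n$}, for a positive integer $n$, is an injective holomorphic map $\Phi$ from the cylinder
\[
 \{\zeta=v+iy:\ |y|<H\}/2\pi n\mathbb Z
\]
into $\C$. We identify $\zeta$ with $\Phi(\zeta)$, write $\Gamma$ for the curve $y=0$, and let $\lambda=dv/2\pi$ on $\Gamma$. A \emph{flat} disk is a disk in the variable $\zeta$, on which functions and measures are lifted periodically.

Collars arise as follows. Let $u$ be the Green potential of a compactly supported positive measure, let $0\le c<c'$, and suppose that $u>c'$ on the support. Let $\Omega_c\supset\Omega_{c'}$ be components of $\{u>c\}$ and $\{u>c'\}$ that contain the same part of the support, of mass $n$. Both are simply connected by the minimum principle. On the ring between them, $u$ is harmonic with constant boundary values and flux $2\pi n$. Hence $u$ and its conjugate map the ring conformally onto a cylinder of circumference $2\pi n$ and height $c'-c$.

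\subsection{Rounding fractional masses}
We need a way of rounding masses to unit atoms that depends continuously on the masses.

\begin{lemma}\label{lem:round}
Let $x_1,\dots,x_J\in\C$ be distinct. To each $m\in[0,\infty)^J$ with integer sum one can assign, continuously in $m$, a monic polynomial of degree $\sum m_j$ of the form
\[
 P_m(w)=S_a(w)\prod_j(w-x_j)^{\lfloor m_j\rfloor},
\]
where $S_a$ depends only on the fractional parts $a_j=m_j-\lfloor m_j\rfloor$. If $I=\{j:a_j>0\}$ is not empty, there is a probability vector $(\sigma_i)_{i\in I}$ such that $S_a$ divides
\[
 Q_\sigma(w)=\sum_{i\in I}\sigma_i\prod_{j\in I\setminus\{i\}}(w-x_j).
\]
In particular, the zeros of $P_m$ lie in the convex hull of the $x_j$.
\end{lemma}

\begin{proof}
For $a\in[0,1]^J$ with integer sum $d$, let $S_a$ minimize $\max_iW_i|S(x_i)|$ over monic $S$ of degree $d$, where
\[
 W_i=\frac{a_i}{1-a_i}\prod_{j\ne i}|x_i-x_j|^{-a_j}.
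\]
An infinite weight stands for the constraint $S(x_i)=0$. If $a_i=1$, the form of the weights gives
\begin{equation}\label{eq:shift}
 S_a=(w-x_i)S_{a'},
\end{equation}
where $a'$ is $a$ with $a_i$ replaced by $0$. If all $a_i<1$, then either $a=0$ and $S_a=1$, or more than $d$ weights are positive and Haar's uniqueness theorem applies. So $S_a$ is always unique.

Let $a^{(n)}\to a$. For large $n$ the polynomial $S_a$ is admissible for $a^{(n)}$, and its weighted norm tends to the optimal value for $a$. At least $d$ weights stay bounded away from zero, so the polynomials $S_{a^{(n)}}$ are bounded. Every limit of them is admissible and optimal for $a$. Thus $S_a$ is continuous in $a$, and by~\eqref{eq:shift}, $P_m$ is continuous in $m$.

Now let $a\in[0,1)^J$ be nonzero. The optimal value is then positive. By the characterization of best approximations~\cite{RS}, there is a probability vector $\sigma$, carried by the indices where the maximum is attained, with $\sum\sigma_iW_i^2\overline{S_a(x_i)}Q(x_i)=0$ whenever $\deg Q<d$. Since $W_i|S_a(x_i)|$ is constant on these indices, $\sum\sigma_iQ(x_i)/S_a(x_i)=0$. The choice $Q(x)=(S_a(w)-S_a(x))/(w-x)$ gives
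\[
 \sum_{\sigma_i>0}\frac{\sigma_i}{w-x_i}=S_a(w)\sum_{\sigma_i>0}\frac{\sigma_i}{S_a(x_i)(w-x_i)}.
\]
Multiplying by $\prod_{j\in I}(w-x_j)$ proves the divisibility. The left side has no zeros outside the convex hull of the $x_j$.
\end{proof}

When the $x_i$ lie in $\D$, the cost of rounding will be measured by
\begin{equation}\label{eq:Xi}
 \Xi(w)=\log\left|\frac1{\chi(w)}\sum_{i\in I}\frac{\sigma_iw}{w-x_i}\right|,\qquad \chi(w)=\sum_{i\in I}\frac{\sigma_i}{1-\bar x_iw}.
\end{equation}
We put $\Xi=0$ if $I$ is empty. We also use the $1$-Lipschitz function $s(w)=|w|(1-|w|)$.

\begin{lemma}\label{lem:Xi}
If $I\neq\emptyset$, then $\Xi$ is the Green potential of a signed measure of total mass zero, with charges $+1$ at the $x_i$, $i\in I$, and $-1$ at the zeros of $wQ_\sigma(w)$. With $\Pi_i(w)=(1-|x_i|^2)/|1-\bar x_iw|^2$,
\begin{equation}\label{eq:Xibound}
 e^{\Xi(w)}\le3+\frac{4}{\sum_i\sigma_i\Pi_i(w)}\sum_i\sigma_i\Pi_i(w)\frac{s(w)}{|w-x_i|}.
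\end{equation}
\end{lemma}

\begin{proof}
On $\overline\D$ we have $2\operatorname{Re}\chi-1\ge\sum\sigma_i\Pi_i>0$. Hence $|1-\chi|\le|\chi|$ and $|\chi|\ge\frac12\sum\sigma_i\Pi_i$. On the unit circle, $\sum\sigma_iw/(w-x_i)=\overline{\chi(w)}$, so $\Xi=0$ there. This proves the first claim. For the second, sum the identity
\[
 \frac w{w-x}=1-\frac1{1-\bar xw}+\frac{w(1-|x|^2)}{(w-x)(1-\bar xw)}
\]
against $\sigma$, and use $|w||1-\bar xw|\le2s(w)+|w-x|$.
\end{proof}

\subsection{Balancing the potential on a collar}\label{sec:balance}
Take a collar of mass $n$ in $\D$ and a measure $\nu$ with $0\le\nu\le\lambda$ whose mass $\|\nu\|$ is a positive integer. We also allow a \emph{logarithmic case}, in which the collar lies anywhere in $\C$, $\nu=\lambda$, and $G$ has the kernel $-\log|w-x|$. In that case, potentials of measures of total mass zero are regarded as functions on $\widehat\C$ that vanish at $\infty$.

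Cut $\Gamma$ into $J=\max\{1,\lfloor n/200\rfloor\}$ consecutive closed \emph{cells} $\Gamma_j$ of equal flat length, and call their midpoints $x_j$ \emph{nodes}. The flat length of a cell lies in $[2\pi,\ell]$. If $J\ge2$, it is at least $\ell/2$, and $\lambda(\Gamma_j)\ge200$. A cell is \emph{heavy} if $\nu(\Gamma_j)\ge100$, and \emph{light} otherwise. Put $e_j=1$ for heavy cells and $e_j=0$ for light cells. Then $\sum e_j<\|\nu\|$, so the simplex
\[
 \Sigma=\Bigl\{m\in\mathbb R^J:\ m_j\ge e_j,\ \sum m_j=\|\nu\|\Bigr\}
\]
is not empty.

Given $m\in\Sigma$, place the mass $m_j$ at $x_j$, and let $\vartheta_j$ be the fractional part of $m_1+\dots+m_j$. Whenever $\Gamma_j$ and $\Gamma_{j+1}$ are both heavy (indices modulo $J$), remove $\vartheta_j$ from $x_j$ and $1-\vartheta_j$ from $x_{j+1}$. Merge these two masses into a unit \emph{sliding atom} at their barycenter in the variable $v$. The masses $m_j'$ that remain at the nodes are nonnegative. If $\Gamma_j$ and both of its neighbors are heavy, then
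\[
 m_j'=\lfloor m_1+\dots+m_j\rfloor-\lfloor m_1+\dots+m_{j-1}\rfloor-1
\]
is an integer. Therefore
\begin{equation}\label{eq:frac}
 m_j'\notin\mathbb Z\ \Longrightarrow\ J\ge2,\text{ and }\Gamma_j\text{ or one of its neighbors is light.}
\end{equation}

Let $\nu_m$ consist of the sliding atoms and the zeros of $P_{m'}$ from Lemma~\ref{lem:round}. It is a sum of $\|\nu\|$ unit atoms, and it depends continuously on $m$. Indeed, as $\vartheta_j$ tends to $0$ or $1$, the sliding step tends to removing a unit mass from a node and returning it to the same node. By the form of $P_{m'}$, this has no effect on $\nu_m$.

Let $\Xi$ be the function~\eqref{eq:Xi} associated with $m'$, and let $\nu^+$ consist of the sliding atoms and the masses $\lceil m_j'\rceil$ at the nodes. Put $D=G\nu_m-G\nu$. By Lemmas~\ref{lem:round} and~\ref{lem:Xi},
\begin{equation}\label{eq:tau}
 D+\Xi=G(\nu^+-\nu-\tau),\qquad\|\nu^+\|=\|\nu\|+\|\tau\|,
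\end{equation}
where $\tau$ counts the zeros of $wQ_\sigma/S_a$. If all $m_j'$ are integers, then $\Xi=0$ and $\tau=0$. By~\eqref{eq:frac}, this always happens when $\nu=\lambda$.

Finally we smooth. Let $\langle\cdot\rangle_R$ denote the area mean over flat disks of radius $R\le2\ell$. Spreading a measure $\eta$ on $\Gamma$ uniformly over such disks replaces $G\eta$ by $\langle G\eta\rangle_R$ on $|y|\le2\ell$, and leaves it unchanged elsewhere. This follows from the conformal invariance of Laplace's equation and the mean value property. Let $\tilde\nu^+$ be $\nu^+$ spread with radius $\ell$, and let $\tilde\nu$ be $\nu$ spread with radius $2\ell$. Since $\nu\le\lambda$, we have $0\le G\nu-G\tilde\nu\le C$. Define
\[
 Y=G(\tilde\nu^+-\tilde\nu-\tau),\qquad L=-\min_\Gamma D.
\]

\begin{lemma}\label{lem:balance}
There are $m\in\Sigma$ and a nonempty compact set $Z\subset\{|y|\le2\ell\}$ such that
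\begin{enumerate}
\item[\rm(a)] $L\ge0$, and $D\ge-L$ everywhere;
\item[\rm(b)] $\tilde\nu^+\le C\,dv\,dy$ on $Z$, and $\tilde\nu^+\le\frac12\tilde\nu$ off $Z$;
\item[\rm(c)] $Y+L\le C+\langle\Xi^+\rangle_\ell$ on $Z$, where $\Xi^+=\max\{\Xi,0\}$;
\item[\rm(d)] $0\le\sup Y=\sup_ZY$.
\end{enumerate}
\end{lemma}

\begin{proof}
The functions $f_j(m)=\min_{\Gamma_j}D$ are continuous on $\Sigma$, because $e^{-D}$ is jointly continuous and has finitely many zeros. As in~\cite{HS}, apply Brouwer's theorem to the map that sends $m$ to the point of $\Sigma$ nearest to $m-f(m)$. A fixed point satisfies $f(m)\cdot(\hat m-m)\ge0$ for all $\hat m\in\Sigma$. Call $j$ \emph{active} if $f_j(m)=-L$. It follows that $m_j=e_j$ for every inactive $j$. Let $Z$ be the union of the closed flat disks of radius $2\ell$ about the active nodes.

The function $D$ is superharmonic off $\Gamma$. In the logarithmic case it vanishes at $\infty$. In the disk it vanishes on the unit circle and has mean zero on nearby concentric circles. In both cases the minimum principle gives (a).

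Let $j$ be active, and choose $\zeta_0\in\Gamma_j$ with $D(\zeta_0)=-L$. On the flat disk $B(\zeta_0,8\ell)$ the function
\[
 D(\zeta)+L+\int_{|v-\zeta_0|<8\ell}\log\frac{16\ell}{|\zeta-v|}\,d\nu(v)
\]
is nonnegative and superharmonic, its Riesz measure is $\nu_m$, and its value at $\zeta_0$ is at most $C$. The mean value inequality and the Poisson--Jensen formula give
\begin{equation}\label{eq:local}
 \iint_{B(\zeta_0,8\ell)}(D+L)\,dv\,dy\le C,\qquad\nu_m(B(\zeta_0,4\ell))\le C.
\end{equation}
Since $\nu^+\le\nu_m+\sum\delta_{x_j}$, the first half of (b) follows. The potentials $G\nu$ and $G\tau$ are superharmonic, so~\eqref{eq:tau} gives $Y\le\langle D+\Xi\rangle_\ell+C$ on $Z$. Together with (a) and~\eqref{eq:local}, this proves (c).

Next let $\zeta\notin Z$, and suppose that the flat disk $B(\zeta,\ell)$ contains an atom of $\nu^+$. Then $J\ge2$, since for $J=1$ the set $Z$ covers $|y|\le\ell$. The disk contains at most five nodes, all inactive and so of mass at most $e_j$, and at most six sliding atoms. Each atom in it lies in a heavy cell, and that cell is contained in $B(\zeta,2\ell)$. At $\zeta$, the density of $\tilde\nu^+$ is therefore at most $11/(\pi\ell^2)$, and the density of $\tilde\nu$ is at least $25/(\pi\ell^2)$. This completes (b).

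By (b), $Y$ is subharmonic off $Z$, which gives (d) in the logarithmic case. In the disk it gives $Y\le\max\{0,\sup_ZY\}$. Suppose that $\sup_ZY<0$. Then $Y\le0$, and $Y$ has mean zero on circles near the unit circle, so it vanishes there. By the strong maximum principle it vanishes on the outer component of $\D\setminus Z$. Upper semicontinuity then gives $Y\ge0$ at a point of $Z$, a contradiction.
\end{proof}

\subsection{Choosing the zeros}
Once the poles are fixed, the zeros cost only a constant.

\begin{proposition}\label{prop:zeros}
In the setting of Section~\ref{sec:disk}, let $\beta_1,\dots,\beta_q\in\D$, and suppose that $U=k\,g(\cdot,0)+\sum g(\cdot,\beta_j)\ge M'$ on $K$. Then $\xi_{p,q}\le Ce^{-M'}$.
\end{proposition}

\begin{proof}
Since $\xi_{p,q}\le1$, we may assume $M'\ge10H$. Let $\hat K$ be the closed hyperbolic convex hull of $K$. Moving $\beta_j$ to the hyperbolically nearest point of $\hat K$ does not increase its distance to any point of $K$. So we may assume that all $\beta_j$ lie in $\hat K$.

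We claim that $U\ge M'/2$ on $\hat K$. To see this at a point of $\hat K\setminus K$, move that point to the origin by an automorphism of $\D$. Then $K$ lies in no open half-disk. Being connected, it meets two opposite radii, which we take to be real. Join these radii by a path in $\{U>M'-\epsilon\}\setminus\{0\}$. The path and its mirror image form a closed curve with odd winding number about $0$, on which $U(w)+U(\bar w)>M'-\epsilon$. The minimum principle proves the claim.

Consider the component of $\{U>2H\}$ that contains $\hat K$. If $k\ge1$ and this component omits $0$, then $k\,g(\cdot,0)\le2H$ on it, and we delete this term from $U$. In all cases we now have $U\ge M'-2H$ on $K$, and one component of $\{U>2H\}$ contains $K$ and all the poles of $U$. Let $n\le p$ be their number, with multiplicity. Then $\{0<U<2H\}$ is a collar of mass $n$, with $y=H-U$.

Carry this collar back to the original sphere, and extend $(U-H)^+$ by zero. Apply the logarithmic case of Lemma~\ref{lem:balance}, in a M\"obius coordinate that puts a pole of $U$ at infinity. Here $\Xi=0$, and $Y=D$ outside the collar. So (a), (c), and (d) give $-L\le D\le-L+C$ on $E\cup F$. The measure $\lambda$ cancels in the Laplacian of $(U-H)^+-D$. This function is therefore $\log|r|$ for a rational function $r$ of degree $n$, whose poles are those of $U$ and whose zeros are the atoms of $\nu_m$. At most $q$ of the poles are finite in the original coordinate, so $r\in\RR_{p,q}$. Finally, $\log|r|\le L$ on $E$, and $\log|r|\ge M'-3H+L-C$ on $F$.
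\end{proof}

\section{Convergence rates at finite degree}\label{sec:rates}

The poles are harder, because light cells do occur and $\Xi$ need not vanish. We show that, near the level curve, the local means of $\Xi^+$ are at most $\log t+C$ and its overall mean is $O(\sqrt{\log t})$.

\subsection{Estimates along a level curve}\label{sec:curve}
In this subsection, $M_1\ge4$ and $\Phi$ maps the cylinder $-1<y<M_1$ of circumference $2\pi p$ conformally onto a ring in $\D$. The ring surrounds the origin, and the end $y=M_1$ corresponds to the unit circle. Let $\Gamma$ and $\lambda$ be as before, let $\Omega$ be the interior of $\Gamma$, and let $\omega_0$ be the harmonic measure of $\Omega$ at $0$. Put
\[
 T=\min\{M_1/4,\;p\}\ge1.
\]
Let $y_+$ equal $y$ on $\D\setminus\Omega$ and $0$ on $\Omega$. It is subharmonic, with Riesz measure $\lambda$. For $x\in\Gamma$, write $\mathfrak m(x,R)$ for the supremum of $y_+$ on the Euclidean disk $B(x,R)$.

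\begin{lemma}\label{lem:growth}
For $x\in\Gamma$ and $0<r\le R\le s(x)$,
\[
 \mathfrak m(x,R)\le CT,\qquad\mathfrak m(x,r)\le C\sqrt{r/R}\;\mathfrak m(x,R).
\]
If $2R<s(x)$, then also $\mathfrak m(x,R)\le C\lambda(B(x,2R))$.
\end{lemma}

\begin{proof}
Let $w\in B(x,R)$ lie outside $\overline\Omega$. The ring $\{0<y<y_+(w)\}$ has logarithmic modulus $y_+(w)/p$ and separates $\{0,x\}$ from $\{w,\infty\}$. Since $|w-x|\le|x|$, Teichm\"uller's theorem bounds this modulus by an absolute constant. Together with $y_+\le M_1$, this gives the first estimate. The second is Beurling's estimate, since $y_+$ vanishes on a continuum joining $x$ to $0$. For the third, the Poisson and Jensen formulas give, for $0<\epsilon<1$,
\[
 \mathfrak m(x,R)\le3\int_0^{2R}\lambda(B(x,r))\frac{dr}r\le3\,\mathfrak m(x,\epsilon R)+3\lambda(B(x,2R))\log\frac2\epsilon.
\]
For a small absolute $\epsilon$, the first term on the right is at most $\frac12\mathfrak m(x,R)$.
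\end{proof}

\begin{lemma}\label{lem:acf}
Let $1\le k\le p$ and $x=\Phi(v)\in\Gamma$. Suppose that $k\log(1/|x|)\le M_1$ and that $k\,d\omega_0/d\lambda\ge\frac12$ at $x$. Then $s(x)\le CT|\Phi'(v)|$.
\end{lemma}

\begin{proof}
Let $u_1=y_+$, and let $u_2$ be $k$ times the Green function of $\Omega$ with pole at $0$, extended by zero. On $B(x,s(x)/2)$ we have $|w|\ge|x|^2$, so $u_2\le k\log(1/|w|)\le2M_1$. We also have $|w|\ge\frac12\operatorname{dist}(0,\Gamma)$ there, so Koebe's theorems give $u_2\le Ck$. Thus $u_1,u_2\le CT$ on this disk.

The two functions are nonnegative, Lipschitz, and subharmonic on the disk. They vanish at $x$, and $u_1u_2=0$. Under these conditions the Alt--Caffarelli--Friedman formula~\cite[Lemma~5.1]{ACF} states that
\[
 r^{-4}\int_{B(x,r)}|\nabla u_1|^2\int_{B(x,r)}|\nabla u_2|^2
\]
is nondecreasing in $r$. At $r=s(x)/4$, Caccioppoli's inequality bounds each integral by $CT^2$. Since $\Gamma$ is analytic, letting $r\to0$ gives $|\nabla u_1(x)||\nabla u_2(x)|\le CT^2/s(x)^2$ for the one-sided gradients. Now $|\nabla u_1(x)|=1/|\Phi'(v)|$, and the hypothesis says that $|\nabla u_2(x)|\ge\frac12|\nabla u_1(x)|$.
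\end{proof}

\begin{lemma}\label{lem:avg}
Let $\Xi$ be given by~\eqref{eq:Xi}, for any finitely many points $x_i\in\D$ and any probability vector $\sigma$. Suppose that $t_0\ge T+2$ and that $s(w)\le t_0|w-x_i|$ for all $w\in\Gamma$ and all $i$. Then
\[
 \int\Xi^+\,d\lambda\le Cp\sqrt{\log t_0}.
\]
\end{lemma}

The proof is in Appendix~\ref{app:avg}.

\subsection{Choosing the poles}

\begin{proposition}\label{prop:poles}
Let $\mu$ be a positive measure of integer mass $q\ge1$ on a continuum $K\subset\D$, let $k\ge0$ be an integer, and let $M_0\ge0$. Suppose that $u=k\,g(\cdot,0)+G\mu\ge M_0$ on $K$. Put $p=k+q$ and $t=2+\min\{M_0,p\}$. Then there are $\beta_1,\dots,\beta_q\in\D$ such that, on $K$,
\[
 k\,g(\cdot,0)+\sum_jg(\cdot,\beta_j)\ge M_0-C-\min\Bigl\{\log t,\ \frac kp\log t+C\sqrt{\log t}\Bigr\}.
\]
\end{proposition}

\begin{proof}
We may assume $M_0\ge10H$. For $0\le c<M_0$, let $\Omega_c$ be the component of $\{u>c\}$ that contains $K$. We choose a level $M_1$ and set $y=M_1-u$, according to two cases.

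\emph{Case A: $k=0$ or $0\notin\Omega_{M_0-3H}$.} Take $M_1=M_0-2H$. The ring between $\Omega_{M_0-3H}$ and $\Omega_{M_0-H}$ is a collar of mass $q$.

\emph{Case B: $k\ge1$ and $0\in\Omega_{M_0-3H}$.} Take $M_1=M_0-4H$. The ring between the unit circle and $\Omega_{M_0-3H}$ is the cylinder $-H<y<M_1$ of circumference $2\pi p$. It contains a collar of mass $p$, and Section~\ref{sec:curve} applies.

In both cases, let $\nu$ be the balayage of $\mu$ onto $\Gamma=\partial\Omega_{M_1}$. It has mass $q$, and $k\,g(\cdot,0)+G\nu=u$ on and outside $\Gamma$. Comparing Riesz measures gives $\nu=\lambda$ in Case A, and
\begin{equation}\label{eq:split}
 \nu+k\omega_0=\lambda,\qquad G\lambda=\min\{u,M_1\}
\end{equation}
in Case B. Apply Lemma~\ref{lem:balance}, and let the $\beta_j$ be the atoms of $\nu_m$. Then $k\,g(\cdot,0)+G\nu_m\ge M_1-L$ on $\Gamma$, and hence on $K$ by the minimum principle. It remains to bound $L$. In Case A we have $\Xi=0$, so (c) and (d) give $L\le C$. Assume from now on that Case B holds and that $L>0$.

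\emph{Step 1: the size of $\Xi$.} Let $x_i=\Phi(v_i)$ be a node with $m_i'\notin\mathbb Z$. By~\eqref{eq:frac}, its cell or a neighboring cell has $\lambda$-mass at least $200$ and $\nu$-mass less than $100$. By~\eqref{eq:split}, that cell contains a point $x=\Phi(v)$ at which $k\,d\omega_0/d\lambda\ge\frac12$. Also $k\log(1/|x|)\le u(x)=M_1$, so Lemma~\ref{lem:acf} applies at $x$. Since $|v-v_i|\le2\ell$, Koebe's distortion theorem gives $|\Phi'(v)|\le C|\Phi'(v_i)|$ and $|x-x_i|\le C|\Phi'(v_i)|$. Hence $s(x_i)\le Ct|\Phi'(v_i)|$.

For $w=\Phi(\zeta)$ in the collar, let $\delta(\zeta)$ be the smaller of $1$ and the flat distance from $\zeta$ to the nodes. Koebe's one-quarter theorem gives $|w-x_i|\ge\frac14\delta(\zeta)|\Phi'(v_i)|$. Therefore
\begin{equation}\label{eq:sep}
 \frac{s(w)}{|w-x_i|}\le1+\frac{s(x_i)}{|w-x_i|}\le\frac{Ct}{\delta(\zeta)}.
\end{equation}
By~\eqref{eq:Xibound}, $\Xi^+\le\log(Ct/\delta)$, and so $\langle\Xi^+\rangle_\ell\le\log t+C$ on $Z$. Parts (c) and (d) of Lemma~\ref{lem:balance} now give
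\begin{equation}\label{eq:sup}
 L\le\sup(Y+L)\le\log t+C.
\end{equation}
This is the first of the two required bounds.

For $0<|y_0|\le3\ell$, the curve $y=y_0$ also satisfies the assumptions of Section~\ref{sec:curve}, with $M_1-y_0$ in place of $M_1$. By~\eqref{eq:sep}, Lemma~\ref{lem:avg} applies to it with $t_0=Ct/\min\{1,|y_0|\}$. Integrating over $y_0$, we obtain
\begin{equation}\label{eq:band}
 \iint_{|y|\le3\ell}\Xi^+\,dv\,dy\le Cp\sqrt{\log t}.
\end{equation}

\emph{Step 2: an energy estimate.} Put $\Psi=(Y+L)^+$. It is Lipschitz, it vanishes near the atoms of $\tau$, and it equals $L$ on the unit circle. The flux of $Y$ through the unit circle is zero. Green's formula therefore gives
\[
 2\pi\int\Psi\,d(\tilde\nu^+-\tilde\nu)=\int_\D|\nabla\Psi|^2\ge0.
\]
By Lemma~\ref{lem:balance}(b), it follows that $\int\Psi\,d\tilde\nu\le\frac12\int\Psi\,d\tilde\nu+C\iint_Z\Psi\,dv\,dy$. Part (c) and~\eqref{eq:band} then give
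\begin{equation}\label{eq:energy}
 \int\Psi\,d\tilde\nu\le Cp\sqrt{\log t}.
\end{equation}

\emph{Step 3: averaging.} Let $\tilde\lambda$ be $\lambda$ spread with radius $2\ell$. By~\eqref{eq:split}, $G\tilde\lambda\le M_1$ everywhere, and $G\tilde\lambda\ge M_1-C$ on $|y|\le2\ell$. The measure $\tilde\nu^+-\tilde\nu-\tau$ has total mass zero, and $\|\nu^+\|\le q+J\le2p$. Hence
\[
 \int Y\,d\tilde\lambda=\int G\tilde\lambda\;d(\tilde\nu^+-\tilde\nu-\tau)\ge-Cp.
\]
By~\eqref{eq:split} again, $\tilde\lambda-\tilde\nu$ is a positive measure of mass $k$. Using~\eqref{eq:sup} on this part and~\eqref{eq:energy} on the rest, we find
\[
 p(L-C)\le\int\Psi\,d\tilde\lambda\le k(\log t+C)+Cp\sqrt{\log t}.
\]
Dividing by $p$ gives the second bound.
\end{proof}

Step 3 explains the exponent in Theorem~\ref{thm:main}: the full loss $\log t$ is paid only on the share $k/p$ of the flux that comes from the pole at infinity.

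\begin{proof}[Proof of Theorem~\ref{thm:main}]
Only the upper bound needs proof, and we may assume $p\ge q$ and $M\ge1$. If $q\ge1$, apply Proposition~\ref{prop:poles} to~\eqref{eq:mu} with $M_0=M-1$. Note that $k+q\le N$ and $k/(k+q)\le\theta$. Then apply Proposition~\ref{prop:zeros} to the resulting poles. If $q=0$, apply Proposition~\ref{prop:zeros} to~\eqref{eq:mu} directly.
\end{proof}

\begin{remark}
The limit theorem of Levin and Saff does not require connected sets, but a bound with absolute constants does. Let $E=\overline\D$, and let $F$ consist of the disks of radius $\eta$ about $\pm2$. The function $z^2/(z^2-4)$ shows that $M(1,1)\to\infty$ as $\eta\to0$. On the other hand, $t\le4$, and $\xi_{1,1}$ stays bounded away from zero by~\eqref{eq:BW}.
\end{remark}

\subsection{The cheapest split of the steps}
Fields of values are convex, so Theorem~\ref{thm:main} applies to them without any regularity assumption. Let $C_R$ and $C_L$ be the positive costs of a right step and a left step, and put
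\[
 \gamma=\inf_{\omega\in[0,1]\cap\mathbb Q}\frac{\omega C_R+(1-\omega)C_L}{\FF(\omega)}.
\]
The next result makes the asymptotic step count of~\cite{BW} uniform in $A$ and $B$.

\begin{corollary}
Let the fields of values $E$ of $A$ and $F$ of $B$ be disjoint, with neither a single point, and let $0<\varepsilon\le1/e$. If
\begin{equation}\label{eq:steps}
 N\FF(p/N)\ge\log\frac1\varepsilon+\log\log\frac1\varepsilon+C,
\end{equation}
then there are shifts with which g-fADI, in exact arithmetic, solves~\eqref{eq:sylv} to relative $2$-norm error $\varepsilon$ in at most $p$ right steps and $q$ left steps. Moreover,
\[
 \gamma\log\frac1\varepsilon\le\min_{\xi_{p,q}\le\varepsilon}(pC_R+qC_L)\le\gamma\Bigl(\log\frac1\varepsilon+\log\log\frac1\varepsilon+C\Bigr)+C_R+C_L.
\]
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}, $\xi_{p,q}\le C(2+M)e^{-M}$. So~\eqref{eq:steps}, with a suitable constant, gives $\xi_{p,q}<\varepsilon/6$. The field of values is a $(1+\sqrt2)$-spectral set~\cite{CP}, and $(1+\sqrt2)^2<6$. The first claim now follows from~\eqref{eq:err}.

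If $\xi_{p,q}\le\varepsilon$, then $M\ge\log(1/\varepsilon)$, which gives the lower bound on the cost. For the upper bound, fix a rational $\omega$ with $\FF(\omega)>0$, and a rational $N_0$ for which $N_0\FF(\omega)$ exceeds the right side of~\eqref{eq:steps}. By~\eqref{eq:M}, $M(p,q)$ is homogeneous and nondecreasing in each argument. Hence $p=\lceil\omega N_0\rceil$ and $q=\lceil(1-\omega)N_0\rceil$ satisfy~\eqref{eq:steps}. Take the infimum over $N_0$ and $\omega$.
\end{proof}

Our shifts come from a fixed point theorem and our constants are large. The corollary describes what optimal shifts achieve; it is not a procedure for computing them.

\section{Examples}\label{sec:examples}

In both examples $E$ is a disk centered at the origin, we use the variable $w=1/z$, and $F=\{1/w:w\in K\}$. Both have $p>q$. Exchanging the sets gives examples with $p<q$.

\subsection{Example 1: One pole too few}\label{sec:star}
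This is the model problem of the introduction.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(i)]
Let $n\ge3$, $m=\lceil\log n\rceil$, $q=m-1$, $k=nm$, and $p=k+q$. Let $E$ be the closed unit disk. Let $K$ consist of the circle $|w|=e^{-2}$ and the $m$ radial segments from it to the tips $x_j=\rho e^{2\pi ij/m}$, where $\rho=e^{-1/m}$.

Put $b(\zeta)=(\zeta-e^{-1})/(1-e^{-1}\zeta)$. As a function of $z$, $r=w^{-km}b(w^m)^{-q}$ has type $(mp,mq)$, and $|r|\le1$ on $E$. For $w\in K$, write $|w|^m=e^{-1-x}$ with $x\ge0$. Then $|b(w^m)|\le x$, by direct calculation on the segments and because $x\ge1$ on the circle. Hence
\[
 \frac1m\log|r|\ge n(1+x)-\Bigl(1-\frac1m\Bigr)\log x\ge n+\Bigl(1-\frac1m\Bigr)\log n.
\]
By~\eqref{eq:M}, $M\ge n+\log n-1$.

Now take any $\beta_1,\dots,\beta_q\in\D$, and write $P=\prod(w-\beta_i)=\sum c_iw^i$ and $P^*=\prod(1-\bar\beta_iw)$. Both have degree less than $m$, and $P^*$ has the coefficients $\bar c_i$ in reverse order. The discrete Parseval identity gives
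\[
 \frac1m\sum_j|P(x_j)|^2\ge\rho^{2q}\sum_i|c_i|^2\ge\frac{\rho^{2q}}m\sum_j|P^*(x_j)|^2.
\]
So $|P/P^*|\ge\rho^q$ at some tip, and~\eqref{eq:BW} gives $\xi_{p,q}\ge\rho^{p}\ge e^{-n-1}$. Since $e^M/M$ increases for $M\ge1$,
\[
 \frac{\xi_{p,q}e^M}M\ge\frac{e^{-2}n}{n+\log n}\ge\frac1{15}.
\]
Finally, $t\ge n$.
\end{proof}

\subsection{Example 2: A figure eight}
For $p/q$ to stay bounded, a fixed share of the degree must be spent where rounding is harmless. We arrange this by taking a polynomial preimage of a star, a familiar device in potential theory~\cite{Tot}.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(ii)]
Fix positive integers $k_0,q_0$ and a rational $\epsilon\in(0,\frac1{10})$. Put $d=k_0+q_0$ and $a=1-5\epsilon$. In this proof, $O(\cdot)$ and $o(\cdot)$ refer to $n\to\infty$ and may depend on these parameters. We construct sets and types with $\theta\to k_0/d$, $M\ge N\to\infty$, and
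\begin{equation}\label{eq:goal}
 \log(\xi_{p,q}e^M)\ge\Bigl((1-7\epsilon)\frac{k_0}d-o(1)\Bigr)\log N.
\end{equation}
A diagonal sequence with $\epsilon\to0$ and $k_0/d\to\theta_0$ then proves the claim, since Theorem~\ref{thm:main} supplies the matching upper bound.

\emph{The sets.} Let $f(w)=\kappa w^{k_0}(1-w)^{q_0}$, where $\kappa>1$ is chosen so that $f=1$ at the critical point $w_*=k_0/d$. The lemniscate $\mathcal L=\{|f|\le1\}$ consists of two closed lobes $\mathcal L_0\ni0$ and $\mathcal L_1\ni1$ that meet at $w_*$. Its equilibrium measure gives $\mathcal L_1$ the mass $q_0/d$. Choose integers $m\sim\log^2n$ with $am\in\mathbb Z$, and set
\[
 k=nk_0,\quad q=nq_0+amd,\quad p=k+q,\quad\Lambda=\log(n/m),\quad\varphi=f^m-1.
\]
Then $\Lambda\sim\log N$. Call the zeros of $\varphi$ \emph{tips}, and define
\[
 u=-n\log|f|-a\log|\varphi|=c-k\log|w|-\int\log|w-x|\,d\mu(x).
\]
Here $c<0$, and $\mu$ has mass $nq_0$ at $1$ and mass $a$ at each tip, counted with multiplicity. Its total mass is $q$.

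Let $K_0=\{u\ge a\Lambda\}$, a compact subset of $\{|f|^m\le2\}$. Where $f^m=e^{-x}$ with $x\ge0$, we have $u\ge nx/m-a\log x\ge a\Lambda$. So $K_0$ contains the set $\mathcal T=\{f^m\in[0,1]\}$. This set consists of a star in each lobe, and the two stars are joined at $w_*$. By the maximum principle, each component of $K_0$ contains a pole of $u$. All these poles lie on $\mathcal T$, so $K_0$ is a continuum.

Let $K$ be $K_0$ with a small open disk about the interior point $0$ removed. It is still a continuum, and a superharmonic function has the same minimum on $K$ as on $K_0$. Take $E=\{|z|\le1/N\}$.

If $j$ is a positive integer with $ja\in\mathbb Z$, then $ju=\log|r|$ for a function $r\in\RR_{jp,jq}$ of $z$. Since $u\le c-p\log N+O(1)$ for $|w|\ge N$,
\[
 M\ge a\Lambda-c+p\log N-O(1).
\]
In particular, $M\ge N$ for large $n$. The Green function of $|w|<N$ with pole $\beta$ is at most $\log(N/|w-\beta|)+|w|/N$. By~\eqref{eq:BW}, it therefore suffices to show that the right side of~\eqref{eq:goal} is a lower bound for
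\[
 L=a\Lambda-\min_{K_0}U,\qquad U=c-k\log|w|-\sum_{j=1}^q\log|w-\beta_j|,
\]
for every choice of points $\beta_j\in\C$. We may assume $L\le\Lambda$.

\emph{Tips without a pole.} Put $D=U-u$ and $\delta=m/(10n)$. We have $u\ge a\Lambda$ where $|\varphi|\le\delta$, and $u\le a\Lambda+3$ where $|\varphi|=\delta$. Let $Z_1\subset K_0$ be the union of $K_0\cap\mathcal L_1$ and the components of $\{|\varphi|\le\delta\}$ that meet $\mathcal L_1$. At a point of $\partial Z_1$, either $u=a\Lambda$, or $|\varphi|=\delta$, or $|f|=1$ and $|\varphi|\ge\delta$. In each case $u\le a\Lambda+3$. Thus $D\ge-L-3$ on $\partial Z_1$ and on $\{|\varphi|=\delta\}$. By the minimum principle on $\widehat\C$, the same bound holds off $Z_1\cup\{|\varphi|\le\delta\}$.

For a tip $x\notin\mathcal L_1$, let $V_x$ be the component of $\{|\varphi|<\frac12\}$ containing $x$. It is disjoint from $Z_1$, and $\varphi$ maps it conformally onto a disk. Call $x$ \emph{empty} if no $\beta_j$ lies in $V_x\cap\{|\varphi|<\epsilon\}$. For an empty tip, $D+L+3-a\log|\varphi|$ is harmonic and positive on that set. It is at least $a\Lambda$ on $|\varphi|=\delta$, and hence at $x$. Harnack's inequality gives
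\begin{equation}\label{eq:empty}
 D\ge(1-7\epsilon)\Lambda-L-O(1)\quad\text{on }V_x\cap\{|\varphi|=\epsilon^2\}.
\end{equation}

Let $Z$ be the union of $Z_1$ and the sets $V_x\cap\{|\varphi|\le\epsilon^2\}$ over all empty tips. Let $\omega_Z$ be its equilibrium measure, and let $h\ge0$ be its Green function with pole at $\infty$, extended by zero. Then
\[
 \int D\,d\omega_Z=\int h\,d\mu-\sum_jh(\beta_j).
\]
The function $h$ vanishes at $1$, at the tips in $\mathcal L_1$, and at the empty tips. For any other tip $x$, it is harmonic in $V_x$, and Harnack's inequality gives $h(\beta_j)\ge(1-4\epsilon)h(x)$ for some $\beta_j\in V_x$. Hence $\int D\,d\omega_Z\le-\epsilon\sum_xh(x)$, where the sum runs over all tips. Combining this with~\eqref{eq:empty} and the bound on $\partial Z_1$, we get
\begin{equation}\label{eq:Llow}
 L\ge(1-7\epsilon)\Lambda\bigl(1-\omega_Z(Z_1)\bigr)+\epsilon\sum_xh(x)-O(1).
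\end{equation}

\emph{The share of the empty tips.} Since $L\le\Lambda$, \eqref{eq:Llow} gives $\sum_xh(x)=o(m)$. Let $Z'=\{|\varphi|\le\epsilon^2\}$. Its equilibrium measure $\omega_{Z'}$ is the normalized pullback of arc length under $\varphi$. So each $V_x$ contributes $h(x)/(md)$ to $\int h\,d\omega_{Z'}$. The remaining components of $Z'$ lie within distance $o(1)$ of the continuum $\mathcal T\cap\mathcal L_1\subset Z$, which contains $1$ and $w_*$. On them $h=o(1)$, by Beurling's estimate. Therefore
\[
 \log\frac{\cp Z'}{\cp Z}\le\int h\,d\omega_{Z'}=o(1),\qquad\cp Z'=\epsilon^{2/(md)}\cp\mathcal L\to\cp\mathcal L.
\]
Since $Z\subset\{|f|^m\le2\}$, every weak limit of $\omega_Z$ is carried by $\mathcal L$. By lower semicontinuity of the energy, it is the equilibrium measure of $\mathcal L$. The sets $Z_1$ lie in shrinking neighborhoods of $\mathcal L_1$, so $\limsup\omega_Z(Z_1)\le q_0/d$. Now~\eqref{eq:Llow} gives~\eqref{eq:goal}.
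\end{proof}

\appendix
\section{The mean cost of rounding}\label{app:avg}

We prove Lemma~\ref{lem:avg}, in the notation of Section~\ref{sec:curve}. Following Makarov~\cite{Mak}, we use the oscillation of $\log|\Phi'|$ to show that most of $\lambda$ behaves like a one-dimensional measure.

\subsection{A maximal function}
Put $h=\log|\Phi'|$ and
\[
 b(v)=\max_{0\le y\le T}|h(v+iy)-h(v)|.
\]
For $0\le y\le2T$, the map $\Phi$ is injective on the flat disk of radius $(1+y)/2$ about $v+iy$. Hence $|\nabla h(v+iy)|\le C/(1+y)$. The periodic harmonic function $h_0(\zeta)=h(\zeta)-h(\zeta+iT)$ satisfies the same gradient bound for $0\le y\le T$, and $|h_0|\le C$ on $y=T$.

Let $\mathcal I(y)=\int_0^{2\pi p}h_0(v+iy)^2\,dv$. Then $\mathcal I''=2\int|\nabla h_0|^2dv\le Cp/(1+y)^2$, and so
\[
 \mathcal I(0)=\mathcal I(T)-T\mathcal I'(T)+\int_0^Ty\,\mathcal I''(y)\,dy\le Cp\log(T+2).
\]
By the maximum principle, $|h_0|$ is bounded on $0\le y\le T$ by $C$ plus the Poisson integral of its values on $y=0$. Also $b(v)\le2\max_y|h_0(v+iy)|+C$. The Hardy--Littlewood maximal theorem and the Cauchy--Schwarz inequality give
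\begin{equation}\label{eq:b}
 \int b\,d\lambda\le Cp\sqrt{\log t_0}.
\end{equation}

\subsection{A density bound}
By Lemma~\ref{lem:growth}, there is an absolute $c_0\in(0,\frac1{100})$ such that $\mathfrak m(z,4c_0s(z))\le T/2$ for all $z\in\Gamma$. Fix $z\in\Gamma$, and put $R=c_0s(z)$, $\mathcal B=B(z,R)$, and $\mathfrak m=\mathfrak m(z,4R)>0$. The same lemma gives $\mathfrak m\le C\lambda(8\mathcal B)$. For an integer $n\ge1$, let $\mathcal G_n$ be the part of $\Gamma\cap\mathcal B$ where $b\le n$. We claim that
\begin{equation}\label{eq:density}
 \lambda(\mathcal G_n\cap B(x,r))\le Ce^{4n}\lambda(8\mathcal B)\,\frac rR\qquad(x\in\C,\ 0<r\le R).
\end{equation}

Let $\Phi(v)\in\mathcal G_n\cap B(x,r)$. The point $\Phi(v+2i\mathfrak m)$ lies outside $4\mathcal B$, so $3R\le2\mathfrak m\,e^n|\Phi'(v)|$. Therefore
\[
 y_v:=\frac{re^{-n}}{|\Phi'(v)|}\le\frac{\mathfrak m\,r}R\le\frac T2,\qquad|\Phi(v+iy_v)-\Phi(v)|\le r.
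\]
By Koebe's one-quarter theorem, the image of the flat disk $B(v+iy_v,y_v)$ contains a disk of radius $re^{-2n}/4$ that lies in $B(x,3r)$.

By Vitali's lemma, there is a disjoint family of the intervals $(v-y_v,v+y_v)$ whose fivefold dilates cover $\mathcal G_n\cap B(x,r)$. The corresponding flat disks are disjoint, and so are their images. Comparing areas shows that the family has at most $144e^{4n}$ members. Each has length at most $2\mathfrak m\,r/R$, which proves~\eqref{eq:density}.

\subsection{Completion of the proof}
Let $w\in\mathcal B$. For $x_i\notin2\mathcal B$ we have $s(w)/|w-x_i|\le C$. For $x_i\in2\mathcal B$, the weight $\Pi_i(w)$ is comparable to $1/(1-|z|)$. So~\eqref{eq:Xibound} gives
\[
 e^{\Xi^+(w)}\le C+C\sum_i\sigma_i'\frac R{|w-x_i|},
\]
where $\sigma'$ is the normalized restriction of $\sigma$ to $2\mathcal B$, or zero if this restriction vanishes. For $w\in\Gamma\cap\mathcal B$, the hypothesis gives $|w-x_i|\ge R/t_0$. Summing~\eqref{eq:density} over the $O(\log t_0)$ dyadic radii between $R/t_0$ and $R$, we obtain
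\[
 \int_{\mathcal G_n}e^{\Xi^+}d\lambda\le Ce^{4n}\lambda(8\mathcal B)\log t_0.
\]
Multiplying by $e^{-5(n-1)}$ and summing over $n$ gives
\[
 \int_{\mathcal B}e^{\Xi^+-5b}\,d\lambda\le C\lambda(8\mathcal B)\log t_0.
\]
Since $s$ is $1$-Lipschitz, $\Gamma$ can be covered by such disks $\mathcal B$ in such a way that the disks $8\mathcal B$ have bounded overlap. Thus $\int e^{\Xi^+-5b}\,d\lambda\le Cp\log t_0$. Jensen's inequality for the probability measure $\lambda/p$, together with~\eqref{eq:b}, yields
\[
 \frac1p\int\Xi^+d\lambda\le\frac5p\int b\,d\lambda+\log(C\log t_0)\le C\sqrt{\log t_0}.
\]
This proves Lemma~\ref{lem:avg}.\qed

\end{document}
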